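# The Minimax Damage of Malicious Experts in a Learning System with Many Honest Experts

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a learning system that predicts with a weighted average of $K$ experts. An unknown set of $H$ experts is honest, each being independently correct with probability $\mu$. The others know the true outcomes and collude against the system. We determine the minimax extra loss that they cause over $N$ stages, up to a factor $1+o(1)$ as $K\to\infty$, uniformly over all $N$ and $H$. For $N\gg\ln K$ it equals $\sqrt{2\mu(1-\mu)N}\,(\sqrt{\ln K}-\sqrt{\ln H})$. Hence any fixed fraction of malicious experts, even 99%, costs only $\Theta(\sqrt{N/\ln K})$, which decreases as the pool grows. An offline attack attains the minimax value, and a multiplicative weight (MW) rule with a capped step defends it against all online attacks. We also find asymptotically optimal attacks on the conventional MW rule. With a fixed malicious fraction, constant lying is optimal below a critical learning rate. Above that rate the mean-field approximation fails, and the damage jumps by a factor of order $\ln K$.

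## I. Introduction

Rating platforms and sensor networks combine many sources, most of which make accidental and roughly independent errors. A compromised source is different: it can earn trust by being accurate and later spend that trust on false reports. A designer needs to know how much loss such sources can force, and which weighting rule keeps it smallest.

Building on [2], Etesami, Kiyavash, Leon and Poor [1] studied one malicious and one honest expert under the MW rule. They proved that constant lying is asymptotically optimal offline and computed the optimal online policy by dynamic programming. They asked whether a mean-field approximation describes systems with many experts, and what happens when the system is itself strategic. Bayraktar, Poor and Zhang [3] showed, again for two experts, that an online attacker causes linear extra loss at a fixed learning rate, while a decreasing rate limits it to $O(\sqrt N)$. Related models let the adversary corrupt a different expert at each stage [4] or charge it for its total corruption [5].

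For many experts, the best guarantees we know of come from worst-case regret theory. The classical bound is $O(\sqrt{N\ln K})$ [6]. Comparing with a set of $H$ experts improves it to the quantile bound $O(\sqrt{N\ln(K/H)})$ [7]–[9]. The semi-adversarial bounds of [10] grow with the number of experts that can be optimal, which here is $K$. None of these bounds benefits from independence among the honest experts.

In this paper we answer both questions of [1] for systems that predict with weighted averages. Our main result (Theorem 2) gives the minimax extra loss $D^*$ for every horizon and every number of malicious experts, with the sharp constant as $K\to\infty$. For $N\gg\ln K$ it reads

$$D^*=(1+o(1))\sqrt{2\mu(1-\mu)N}\,\big(\sqrt{\ln K}-\sqrt{\ln H}\big).\tag{1}$$

This is of order $\sqrt{N\ln K}$ for one honest expert, $\sqrt{N/\ln K}$ for a fixed honest fraction, and $\sqrt N/(K\sqrt{\ln K})$ for one malicious expert. The quantile bound therefore has the wrong order whenever $H=K^{1-o(1)}$. Against an optimal system, the adversary gains nothing to first order by playing online. A single rule attains (1) for all $H$ at once (Theorem 3). Conventional MW attains it against $K^{1-o(1)}$ malicious experts, but not against $K^\alpha$ of them with $0<\alpha<1$ (Corollary 1).

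The closest phenomenon we know of is in robust statistics. Carpentier, Delattre, Roquain and Verzelen [11] estimate a Gaussian mean from $K$ samples, of which $M=K-H$ are contaminated upward. They find the rate $\ln(K/H)/\sqrt{\ln(1+M^2/K)}$ up to constants. Luo and Gao [12] find a related $1/\sqrt{\ln K}$ barrier for confidence intervals. Those problems are static, but our first attack is a sequential version of the truncated-mixture construction in [12].

We also use the idea of balancing the experts' expected losses [13], the gradual release of private information [15], and the linear form of the weight update [16]. The total honest weight is a partition function of Derrida's random energy model [17], [18]. We prove the estimates that we need for it.

Section II formulates the problem. Section III constructs the offline attack, and Section IV gives the matching defense. Section V treats the conventional MW rule, and Section VI concludes. Auxiliary results are in Appendix A.

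## II. Problem Formulation

At stage $k\in[N]$, expert $i\in[K]$ predicts $x^i_k\in\{0,1\}$ and the true outcome is $y_k\in\{0,1\}$. Let $z^i_k=|x^i_k-y_k|$ be the expert's error. Before the stage, the system chooses a probability vector $\tilde p_k$, using the past and possibly private randomness. It predicts $\hat y_k=\sum_i\tilde p^i_kx^i_k$ and incurs the loss

$$l_k=|\hat y_k-y_k|=\sum_i\tilde p^i_kz^i_k .$$

Any way of choosing the vectors $\tilde p_k$ is called a *learning rule*.

A set $\mathcal H$ of $H$ experts is **honest**, where $1\le H<K$. Their errors at each stage are i.i.d. $Ber(1-\mu)$ and independent of the past. The other $M=K-H$ experts are **malicious**. They know the outcomes, so they choose their own errors. The system does not know $\mathcal H$. We fix $\mu\in(0,1)$ and write

$$q=1-\mu,\qquad \sigma^2=\mu q,\qquad \Lambda=\ln(K/H).$$

**Definition 1.** An **offline** adversary chooses all malicious errors before the first stage, possibly at random. An **online** adversary chooses them stage by stage, knowing the whole past. The **damage** is $D=\mathbb E\sum_{k}l_k-qN$. The **minimax damage** $D^*$ is the infimum over learning rules of the supremum of $D$ over sets $\mathcal H$ and online adversaries.

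**Remark 1.** The baseline $qN$ is the best loss that a system knowing $\mathcal H$ could guarantee. As in [1], [3], [7], the weights are committed before the current advice is seen. Nonlinear aggregation of the current advice, such as majority voting, is outside the model.

Unless stated otherwise, $o(1)$ refers to $K\to\infty$ with $\mu$ and an auxiliary parameter $\delta$ fixed, uniformly in $N$ and $H$. Constants in $O(\delta)$ depend only on $\mu$.

### A. Preliminary Results

Let $d(a\|b)=a\ln\frac ab+(1-a)\ln\frac{1-a}{1-b}$. We use the standard bounds

$$2(a-b)^2\le d(a\|b)\le\frac{(a-b)^2}{b(1-b)}.\tag{2}$$

Define $s=\min\{a\in[0,q]:Nd(a\|q)\le\ln H\}$, which is roughly the error frequency of the luckiest honest expert. Either $s=0$ or $Nd(s\|q)=\ln H$, so (2) gives

$$\min\{\sigma^2\ln H,\;q^2\}\le N(q-s)^2\le\tfrac12\ln H.\tag{3}$$

For $\nu\in[q,1)$, let $\theta(\nu)=\ln\frac{\nu(1-q)}{q(1-\nu)}$. For every $a\in[0,1]$,

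$$d(a\|\nu)-d(a\|q)=d(q\|\nu)+(q-a)\theta(\nu),\qquad \theta(\nu)\le\frac{\nu-q}{q(1-\nu)}.\tag{4}$$

The function $F(\nu)=N[d(s\|\nu)-d(s\|q)]$ is convex and increases from $0$ to $\infty$ on $[q,1)$. Its derivative is $F'(\nu)=N\frac{\nu-s}{\nu(1-\nu)}$. Define $\nu^*$ and $\Delta$ by

$$F(\nu^*)=\Lambda,\qquad \Delta=N(\nu^*-q).\tag{5}$$

We will prove that $D^*=(1+o(1))\Delta$. To interpret (5), suppose the adversary makes every expert appear to err at rate $\nu$. The posterior probability that the luckiest honest expert is honest is then about $(H/K)e^{F(\nu)}$. The deception can be maintained until this reaches one.

**Lemma 1.**

1. If $H\ge\mu^{-N}$, then $\Delta=N\mu\big(1-(H/K)^{1/N}\big)$.
2. If $N/\ln K\to\infty$, then $\Delta=(1+o(1))\,\sigma\sqrt{2N}(\sqrt{\ln K}-\sqrt{\ln H})$, uniformly in $H$.
3. If $H\ge2$, then $\Delta\le\sigma^2\Lambda/(q-s)$. If moreover $\Lambda\le\delta$, with $\delta$ small and $K$ large, then $\Delta\ge(1-O(\delta))\,\sigma^2\Lambda/(q-s)$.

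*Proof.* In part 1 we have $s=0$, so $F(\nu)=N\ln\frac{\mu}{1-\nu}$.

In part 2 we eventually have $Nd(s\|q)=\ln H$ and $Nd(s\|\nu^*)=\ln K$, so $s$ and $\nu^*$ tend to $q$. Uniformly on $(q,\nu^*)$ we then have $d(s\|\nu)=(1+o(1))(\nu-s)^2/(2\sigma^2)$, and hence

$$\frac{\partial}{\partial\nu}\sqrt{d(s\|\nu)}=\frac{\nu-s}{2\nu(1-\nu)\sqrt{d(s\|\nu)}}=\frac{1+o(1)}{\sigma\sqrt2}.$$

Integrating from $q$ to $\nu^*$ gives the claim.

In part 3, convexity gives $\Lambda\ge F'(q)(\nu^*-q)$, which is the upper bound. If $\Lambda\le\delta$, this bound and (3) give $\nu^*-q=O(\delta)(q-s)$. Thus $F'\le(1+O(\delta))F'(q)$ on $[q,\nu^*]$, which gives the lower bound. ∎

## III. An Optimal Offline Policy Against Every Learning Rule

In this section we choose the malicious set at random and let each malicious expert randomize using only its own past errors. We take $y_k\equiv0$, so that the system observes only errors. By conditioning on its private randomness, we may assume that the system is deterministic. Fix $\delta\in(0,\frac14)$.

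An expert's *record* is the binary word of its errors so far. For a word $w$, let $P_a(w)$ be its probability under i.i.d. $Ber(a)$ letters, and let $T(w)=\sum_j(q-w_j)$. We write $w0$ and $w1$ for its extensions by one letter. The prefixes of $w$ include the empty word and $w$ itself.

Each policy below is active while the record is *safe*, in a sense to be specified. A word is *first-unsafe* if it is unsafe and all its proper prefixes are safe. No first-unsafe word is a prefix of another.

**Lemma 2.** If $M\ge K^{1/5}$, there is a distribution over honest sets and offline policies under which every learning rule has $D\ge(1-2\delta-o(1))\Delta$.

*Proof.* Set

$$\nu=q+(1-2\delta)(\nu^*-q),\qquad\lambda=\delta\min\{\Lambda,\sqrt\Lambda\},\qquad\pi=e^{\lambda-\Lambda}<1 .$$

Then $1-\nu\ge2\delta\mu$, and $F(\nu)\le(1-2\delta)\Lambda$ by convexity. Let $\rho(w)=\pi P_q(w)/P_\nu(w)$. Call $w$ safe if $\rho(w'0)\le1$ for every prefix $w'$ of $w$.

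Put each expert in a set $A$ independently with probability $\pi$. Members of $A$ behave honestly. An expert outside $A$ with a safe record $w$ lies with probability

$$q+\frac{\nu-q}{1-\rho(w)}.\tag{6}$$

This lies in $[q,1]$, because $\rho(w0)\le1$ means $\rho(w)\mu\le1-\nu$. With an unsafe record, the expert lies with probability $q$. All experts randomize independently.

Conditioned on $|A|\ge H$, this is an admissible offline attack: any $H$ members of $A$ serve as the honest set, and the other members imitate them.

*Step 1: the gain per stage.* Let $Q$ be the law of one expert's record, without conditioning on $|A|$. Suppose $w$ is safe and $Q(w)=P_\nu(w)$. Given $w$, the expert belongs to $A$ with probability $\rho(w)$, so by (6) it errs next with probability $\nu$. By induction, $Q(w)=P_\nu(w)$ for all safe and all first-unsafe words.

Let $\mathcal F$ denote the records $w_1,\dots,w_K$ before stage $k$. Given $\mathcal F$, the events $\{i\in A\}$ are independent. Therefore

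$$\mathbb E\big[(z^i_k-q)\mathbf 1_{\{|A|\ge H\}}\,\big|\,\mathcal F\big]=(\nu-q)\,\mathbf 1_{\{w_i\text{ safe}\}}\,\mathbb P\big(|A\setminus\{i\}|\ge H\,\big|\,\mathcal F\big).$$

The last probability is at least $\mathbb P(|A|>H\mid\mathcal F)$. Let $E$ be the event that all records of length $N-1$ are safe. Multiplying by $\tilde p^i_k$ and summing over $i$ and $k$ gives

$$\mathbb E\Big[\mathbf 1_{\{|A|\ge H\}}\sum_k(l_k-q)\Big]\ge N(\nu-q)\,\mathbb P(E,\ |A|>H).$$

The damage of the conditioned attack is at least this large. It remains to show that the last probability tends to one.

*Step 2: the size of $A$.* The mean of $|A|$ is $He^\lambda$, and its variance is at most $\min\{He^\lambda,M\}$. If $\Lambda\le1$, then $H(e^\lambda-1)\ge\delta H\Lambda\ge\delta M/e$, and Chebyshev's inequality gives $\mathbb P(|A|\le H)\le e^2/(\delta^2M)$. If $\Lambda>1$, it gives

$$\mathbb P(|A|\le H)\le(1-e^{-\delta})^{-2}H^{-1}e^{-\delta\sqrt\Lambda}.$$

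Both bounds are $o(1)$, since $M\ge K^{1/5}$ and $\ln H+\Lambda=\ln K$.

*Step 3: safety.* Write $\theta=\theta(\nu)$, and let $w$ be first-unsafe of length less than $N$. Then $\rho(w0)>1$, which has two consequences. First,

$$Q(w)=P_\nu(w)\le\frac{\pi P_q(w0)}{1-\nu}.$$

Second, by (4),

$$Nd(q\|\nu)+\theta T(w0)\ge\ln\frac{P_q(w0)}{P_\nu(w0)}>(1-\delta)\Lambda\ge F(\nu)+\delta\Lambda .$$

Since $F(\nu)=Nd(q\|\nu)+N(q-s)\theta$, it follows that $T(w0)>N(q-s+t)$, where $t=\delta\Lambda/(N\theta)$.

From $N(q-s)\theta\le\Lambda$ we get $t\ge\delta(q-s)$. Also $\theta\le(\nu-q)/(2\delta\sigma^2)$ and $2N(\nu-q)^2\le Nd(q\|\nu)\le\Lambda$, so $Nt^2\ge8\delta^4\sigma^4\Lambda$.

Now sum over first-unsafe words and over experts. Lemma 5 (Appendix A) and $K\pi=He^\lambda$ give

$$\mathbb P(E^c)\le\frac{1}{2\delta\mu}\,H^{-\delta/2}\exp\big(\sqrt\Lambda-4\delta^4\sigma^4\Lambda\big)=o(1).\qquad∎$$

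When $M$ is small, the fluctuations of $|A|$ are too large for this argument. We then fix the number of attackers exactly.

**Lemma 3.** If $M<K^{1/5}$, the conclusion of Lemma 2 also holds.

*Proof.* Split the experts into $M$ groups of size $\lfloor K/M\rfloor$ or $\lceil K/M\rceil$. Independently in each group, make one uniformly chosen expert malicious. Let

$$\gamma=\frac1{(1+\delta)N(q-s)},\qquad L(w)=1-\gamma T(w).$$

Now call $w$ safe if $L(w'0)\ge0$ for every prefix $w'$. A malicious expert with a safe record $w$ lies with probability

$$\frac{qL(w1)}{L(w)}=q+\frac{\gamma\sigma^2}{L(w)}.$$

This is a probability because $L(w)=qL(w1)+\mu L(w0)$. With an unsafe record, it lies with probability $q$.

The density of its record with respect to $P_q$ is $L$, stopped at the first unsafe prefix. Under $P_q$ this is a nonnegative martingale with mean one. Its variance is at most $N\gamma^2\sigma^2$, which is bounded by (3).

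Let $\mathbb P_0$ be the law under which all experts are honest. Before stage $k$, let $L_i$ be the stopped density evaluated at the record of expert $i$. Let $B(i)$ be the group of $i$, and let $\bar L_B$ be the average of the $L_i$ over a group $B$. On the event that $i$ is malicious, the records have density $|B(i)|^{-1}L_i\prod_{B\ne B(i)}\bar L_B$ with respect to $\mathbb P_0$. Hence

$$\mathbb E[l_k-q]=\gamma\sigma^2\,\mathbb E_0\sum_i\tilde p^i_k\,\frac{\mathbf 1_{\{w_i\text{ safe}\}}}{|B(i)|}\prod_{B\ne B(i)}\bar L_B .\tag{7}$$

All terms in (7) are nonnegative. By Chebyshev's inequality, all $\bar L_B$ are at least $1-\delta/M$, except with $\mathbb P_0$-probability $O(M^4/(\delta^2K))=o(1)$.

A first-unsafe word satisfies $T(w0)>(1+\delta)N(q-s)$ and $P_q(w)=P_q(w0)/\mu$. By Lemma 5, all records are therefore safe except with $\mathbb P_0$-probability at most $K\mu^{-1}H^{-1-\delta/2}=o(1)$.

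Summing (7) over $k$ and using $M/K=(1+o(1))\Lambda$, we obtain

$$D\ge(1-o(1))\,\frac{1-\delta}{1+\delta}\cdot\frac{\sigma^2\Lambda}{q-s}.$$

Part 3 of Lemma 1 completes the proof. ∎

Since $\delta$ is arbitrary, the two lemmas prove the following.

**Theorem 1.** There is a distribution over honest sets and offline policies under which every learning rule suffers damage at least $(1-o(1))\Delta$.

## IV. An Optimal Learning Rule Against Online Policies

We now give a rule that holds every online adversary to the same damage. It has a learning rate $\eta\in(0,1/\mu)$ and a cap $C\in(0,\infty]$.

> **Algorithm 1: Capped MW**
>
> **Initialize:** $p^i_0=1$ for all $i$. Write $Z_k=\sum_ip^i_k$.
>
> For $k=1,\dots,N$:
>
> 1. Predict with the weights $\tilde p^i_k=p^i_{k-1}/Z_{k-1}$.
> 2. Set $\eta_k=\eta\min\{1,\,C/Z_{k-1}\}$.
> 3. Update $p^i_k=p^i_{k-1}\big(1+\eta_k(q-z^i_k)\big)$.

For $C=\infty$ this is the conventional MW rule of [1], in which an error multiplies an expert's weight, relative to a correct prediction, by

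$$\epsilon=e^{-\beta}=\frac{1-\eta\mu}{1+\eta q}.$$

Each $\epsilon\in(0,1)$ corresponds to exactly one $\eta$. Let $q_\eta=q-\eta\sigma^2$. For $C=\infty$, the final weight of an honest expert is

$$W=\prod_{k=1}^N\big(1+\eta(q-z_k)\big)=\frac{P_{q_\eta}(z_1\dots z_N)}{P_q(z_1\dots z_N)}.$$

For every $a\in[0,1]$ we also have

$$d(a\|q)-d(a\|q_\eta)=a\ln(1-\eta\mu)+(1-a)\ln(1+\eta q).\tag{8}$$

Let $\bar W$ be the average of $H$ independent copies of $W$, and let $J(\eta)=-\mathbb E\ln\bar W$. Since $\mathbb E\bar W=1$, Jensen's inequality gives

$$0\le J(\eta)\le-\mathbb E\ln W=Nd(q\|q_\eta).\tag{9}$$

The mean-field approximation replaces $\bar W$ by one, and $J$ measures its error. Put $s_\delta=q-(1-\delta)(q-s)$. Lemma 6 (Appendix A) provides $c>0$ and $H_0$, depending only on $\mu$ and $\delta$, such that for $H\ge H_0$,

$$J(\eta)\le Nd(s_\delta\|q_\eta)\,\mathbf 1_{\{q_\eta<s_\delta\}}+2H^{-c}.\tag{10}$$

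With few malicious experts, even the term $H^{-c}$ exceeds $\Lambda$. The cap removes this term by making the potential in the next proof linear near the initial total weight.

**Lemma 4.** Let $\delta\in(0,\frac14)$. The following hold against every online adversary.

1. If $C=\infty$, then $\eta D\le-N\ln(1-\eta D/N)\le\Lambda+J(\eta)$.
2. If $C=K/(1+\delta)$, then $\eta D\le\Lambda+J(\eta)+\delta^2/2$.
3. If $C=K/(1+\delta)$, $\Lambda\le\delta/2$, $q_\eta\ge s_\delta$, and $K$ is large, then $\eta D\le(1+2\delta)\Lambda$.

*Proof.* The function $G(z)=\int_z^K\frac{dx}{\min\{x,C\}}$ is convex and decreasing on $(0,\infty)$, and $G(Z_0)=0$. Since $Z_k=Z_{k-1}(1-\eta_k(l_k-q))$,

$$G(Z_k)-G(Z_{k-1})\ge G'(Z_{k-1})(Z_k-Z_{k-1})=\eta(l_k-q).$$

Thus $\eta D\le\mathbb EG(Z_N)$. We claim that

$$\mathbb EG(Z_N)\le\mathbb EG\Big(\sum_{i\in\mathcal H}p^i_N\Big)\le\mathbb EG(H\bar W).\tag{11}$$

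The first inequality is monotonicity. The second says that the adversary gains nothing from its influence on the rates $\eta_k$.

To prove it, define functions on $(0,\infty)^{\mathcal H}$ by $U_N(p)=G(\sum_ip^i)$ and $U_{k-1}(p)=\phi_{k,p}(\eta)$, where

$$\phi_{k,p}(r)=\mathbb E\,U_k\Big(\big(p^i(1+r(q-z^i))\big)_{i\in\mathcal H}\Big)$$

and the $z^i$ are i.i.d. $Ber(q)$. By backward induction, each $U_k$ is convex. Hence $\phi_{k,p}$ is convex on $[0,\eta]$. It is smallest at $r=0$ by Jensen's inequality, so it is nondecreasing. The rate $\eta_k\le\eta$ is determined by the past. Therefore $U_k((p^i_k)_{i\in\mathcal H})$ is a supermartingale. Its initial value is $\mathbb EG(H\bar W)$, which proves (11).

If $C=\infty$, then $G(z)=\ln(K/z)$, so $G(Z_N)=-\sum_k\ln(1-\eta(l_k-q))$. Part 1 follows from (11) and Jensen's inequality.

If $C=K/(1+\delta)$, then $G(z)=\delta+1-z/C$ for $z\ge C$, and $G(z)=\delta+\ln(C/z)$ for $z\le C$. In both ranges,

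$$G(z)\le\delta+\ln\frac Cz\le\ln\frac Kz+\frac{\delta^2}2,\qquad G(z)\le\frac{K-z}{C}+\ln^+\frac Cz .$$

The first bound gives part 2. The second gives

$$\eta D\le(1+\delta)\frac MK+\mathbb E\ln^+\frac{e^\Lambda}{(1+\delta)\bar W}.$$

In part 3 we have $H\ge K/2$ and $e^\Lambda/(1+\delta)\le e^{\delta/2}/(1+\delta)<1$. By Lemma 6, the expectation is at most $H^{-2}$ for large $K$. Since $1/K\le M/K\le\Lambda$, part 3 follows. ∎

**Theorem 2.** For every $\mu\in(0,1)$, the minimax damage satisfies

$$\lim_{K\to\infty}\ \sup_{N\ge1,\ 1\le H<K}\ \left|\frac{D^*}{N(\nu^*-q)}-1\right|=0,$$

where $\nu^*$ is defined by (5). The value is attained asymptotically by an offline adversary and by Algorithm 1. In particular, (1) holds uniformly in $H$ when $K\to\infty$ and $N/\ln K\to\infty$.

*Proof.* By Theorem 1 and Lemma 1, it suffices to prove $D^*\le(1+O(\delta))\Delta$ for every small $\delta$ and all large $K$.

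Suppose first that $\Lambda\le\delta/2$. Take $C=K/(1+\delta)$ and $\eta=(1-\delta)(q-s)/\sigma^2$, so that $q_\eta=s_\delta$. The third parts of Lemmas 4 and 1 give

$$D\le\frac{1+2\delta}{1-\delta}\cdot\frac{\sigma^2\Lambda}{q-s}\le(1+O(\delta))\Delta .$$

Now suppose that $\Lambda>\delta/2$, and set $\nu=q+(1+4\delta)(\nu^*-q)$. If $\nu>1-\delta$, the trivial bound $D^*\le N\mu$ suffices. Otherwise, convexity gives $F(\nu)\ge(1+4\delta)\Lambda$. Take $C=\infty$ and

$$\epsilon=\frac{a(1-\nu)}{\nu(1-a)},$$

where $a\in(0,q]$ is chosen below.

The numbers $\nu(1-\eta\mu)$ and $(1-\nu)(1+\eta q)$ are then in the ratio $a:(1-a)$, and their sum is $1-\eta(\nu-q)$. Together with (8), this gives

$$-\ln(1-\eta(\nu-q))=d(a\|q_\eta)+d(a\|\nu)-d(a\|q).$$

By part 1 of Lemma 4, we obtain $D\le N(\nu-q)=(1+4\delta)\Delta$ as soon as

$$N[d(a\|\nu)-d(a\|q)]\ge\Lambda+J(\eta)-Nd(a\|q_\eta).\tag{12}$$

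Choose $H_1\ge H_0$ with $2H_1^{-c}\le\delta^2$.

If $H\ge H_1$, take $a=s_\delta$. By (10), the right side of (12) is at most $\Lambda+\delta^2$. By (4), the left side is at least

$$(1-\delta)F(\nu)\ge(1+2\delta)\Lambda\ge\Lambda+\delta^2 .$$

If $H<H_1$, take $a=q$. By (9), the right side of (12) is at most $\Lambda$. The left side is $X=Nd(q\|\nu)$. Using (2)–(4) and $1-\nu\ge\delta$,

$$(1+4\delta)\Lambda\le F(\nu)=X+N(q-s)\theta(\nu)\le X+\frac{\sqrt{X\ln H_1}}{2q\delta}.$$

Since $\Lambda\ge\ln(K/H_1)\to\infty$, this forces $X\ge\Lambda$ for large $K$. Thus (12) holds in both cases. ∎

**Remark 2.** The proof of Lemma 4 is unchanged if the adversary also sees the current honest predictions. It also allows honest accuracies that vary across experts and stages, provided they are at least $\mu$ and the honest errors are independent given the past. Indeed, $U_k$ is nonincreasing in each coordinate, so raising each error probability to $q$ only increases its expectation. The asymptotic minimax damage, measured against $qN$, is therefore the same in these larger models.

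### A. An Unknown Number of Malicious Experts

The tuning above depends on $H$. For long horizons this dependence can be removed. From now on, write

$$u=\sqrt{2\ln K},\qquad v=\sqrt{2\ln H},\qquad b=\eta\sigma\sqrt N .$$

Then $\Lambda=(u^2-v^2)/2$, and (1) reads $D^*\sim\sigma\sqrt N(u-v)$.

**Theorem 3.** Fix $\delta\in(0,\frac14)$ and run Algorithm 1 with $b=(1-2\delta)u$ and $C=K/(1+\delta)$. If $K$ and $N/\ln K$ are large enough, then for every $H$ and every online adversary,

$$D\le\frac{1+2\delta}{1-2\delta}\,\sigma\sqrt N\,(u-v).$$

With $C=\infty$, the same bound holds whenever $M\ge K^{1-c/4}$, where $c$ is as in (10).

*Proof.* We must show that $\eta D\le(1+2\delta)u(u-v)$. Here $o(\cdot)$ refers to $K\to\infty$ and $N/\ln K\to\infty$. We have $q-q_\eta=\sigma b/\sqrt N$ and $q-s=(1+o(1))\sigma v/\sqrt N$.

Suppose that $v\ge(1-\delta)u$. Then $H\ge\sqrt K$. Since $1-2\delta<(1-\delta)^2$, we eventually have $q_\eta\ge s_\delta$, so $J\le2H^{-c}$. We obtain $\eta D\le(1+2\delta)\Lambda$ from part 3 of Lemma 4 if $\Lambda\le\delta/2$, and from part 2 otherwise. For $C=\infty$ it follows from part 1 and $\Lambda\ge K^{-c/4}$. Finally, $\Lambda\le u(u-v)$.

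Suppose that $v<(1-\delta)u$. If $H\ge H_0$, then (10) gives

$$J\le\tfrac12\big(b-(1-\delta)v\big)_+^2+o(u^2)\le\tfrac12(u-v)^2+o(u^2).$$

If $H<H_0$, the last bound follows from (9). Lemma 4 now gives $\eta D\le u(u-v)+o(u^2)$, which suffices because $u(u-v)\ge\delta u^2$. ∎

## V. Optimal Policies Against the Conventional MW Rule

We return to the attacker's problem of [1], in which the system uses MW ($C=\infty$). A fixed $\epsilon$ already allows linear damage with two experts, and Proposition 1 (Appendix A) gives the exact rate. We therefore use the standard scaling $\eta=b/(\sigma\sqrt N)$ with $b>0$ fixed. For independent standard normal variables $\xi_i$, define

$$I(b)=-\mathbb E\ln\Big(\frac1H\sum_{i=1}^He^{b\xi_i-b^2/2}\Big).$$

**Definition 2.** Under the **false policy**, all malicious experts always lie. Under the **rotation policy** with $m\in[M]$ attackers, the other $M-m$ malicious experts always lie, and the attackers act in three blocks.

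1. They tell the truth in the first $n_1=\lfloor N^{3/5}\rfloor$ stages.
2. At the $j$th stage of the middle block, the next $\lfloor jqm\rfloor-\lfloor(j-1)qm\rfloor$ attackers in cyclic order lie, and the rest tell the truth.
3. They all lie in the last $n_2=\lfloor N^{4/5}\rfloor$ stages.

Cycling and then lying until the end also appears in the ratio policy of [1] and in the adversaries of [14]. Here the attackers first take over almost all the weight, and the rotation then removes the fluctuations of the system's loss.

**Theorem 4.** Fix $K$, $H$ and $b$, and let $N\to\infty$.

1. Every online policy has $\dfrac{D}{\sigma\sqrt N}\le\dfrac{\Lambda+I(b)}b+o(1)$.
2. The rotation policy has $\dfrac{D}{\sigma\sqrt N}\ge\dfrac{\Lambda+I(b)}b-\dfrac{b\kappa^2}{2\sigma^2}-o(1)$, where $\kappa=0$ if $qm$ is an integer and $\kappa=1/m$ otherwise.
3. The false policy has $\dfrac{D}{\sigma\sqrt N}\to\dfrac\Lambda b$.

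In particular, if $\mu$ is rational with denominator at most $M$, a deterministic offline policy is asymptotically optimal among all online policies.

*Proof.* By the central limit theorem, $\ln W$ converges in law to $b\xi_1-b^2/2$, and its second moment stays bounded. If $0\le r\le1$, then

$$\Big|\ln\Big(r+\sum_iW_i\Big)\Big|\le\ln(H+1)+\sum_i|\ln W_i|.$$

By uniform integrability, for any nonnegative constants $r_N\to0$,

$$\mathbb E\ln\frac K{H\bar W+r_N}\to\Lambda+I(b).\tag{13}$$

Part 1 follows from Lemma 4 and (13) with $r_N=0$.

For the other parts, expand $\ln(K/Z_n)=-\sum_{k\le n}\ln(1-\eta(l_k-q))$ to get

$$\eta\sum_{k\le n}(l_k-q)=\ln\frac K{Z_n}-\big(\tfrac12+O(\eta)\big)\eta^2\sum_{k\le n}(l_k-q)^2.\tag{14}$$

Consider the rotation policy. After $j$ stages of the middle block, the attackers' lie counts are within one of each other and within one of $jq$. Their weights therefore agree up to a factor $1+o(1)$, and each has logarithm

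$$n_1\ln(1+\eta q)-j\,d(q\|q_\eta)+O(\eta)=\Theta(N^{1/10}).$$

The other experts have expected total weight at most $K$, so their expected relative weight tends to zero uniformly over this block. The fraction of attackers who lie is within $\kappa$ of $q$. Hence $\mathbb E(l_k-q)^2\le\kappa^2+o(1)$ throughout the middle block.

The other two blocks have total length $o(N)$. Since $n_2\gg n_1$, the final malicious weights are deterministic and tend to zero. Now (13), (14) and $\eta^2N=b^2/\sigma^2$ give part 2.

For the false policy, apply (14) with $n=n_2$. We have $\eta^2n_2\to0$ and $Z_{n_2}\to H$ in probability. By the same uniform integrability, the first $n_2$ stages contribute $\Lambda+o(1)$ to $\eta D$. At a later stage, the expected relative weight of the malicious experts is at most $M(1-\eta\mu)^{n_2}\,\mathbb E[1/p^i_{k-1}]$ for any honest $i$. The last expectation is at most $(1+O(\eta^2))^N=O(1)$, so all later stages together contribute $o(1)$. ∎

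Let $V(b)$ be the lower limit, as $N\to\infty$, of the largest value of $D/(\sigma\sqrt N)$ over online policies.

**Corollary 1.** Let $K\to\infty$.

1. Suppose $M/K$ tends to a constant in $(0,1)$, and $b=\tau u$ with $\tau>0$ fixed. If $\tau<1$, then $V(b)\sim\Lambda/(\tau u)$ and the false policy is asymptotically optimal. If $\tau>1$, then $V(b)\sim(\tau-1)^2u/(2\tau)$.
2. Suppose $M=K^{\alpha+o(1)}$ with $\alpha\in(0,1]$. The ratio $\inf_bV(b)/(u-v)$ tends to one if $\alpha=1$. Its lower limit exceeds one if $\alpha<1$.

*Proof.* For large $H$ we have

$$\tfrac12(b-v)_+^2\le I(b)\le\tfrac12\big(b-(1-\delta)v\big)_+^2+2H^{-c}.\tag{15}$$

The upper bound is the limit of (10). For the lower bound, let $Y=\frac1H\sum_ie^{b\xi_i-b^2/2}$. If $b>v$, put $r=v/b$. Jensen's inequality and the subadditivity of $x^r$ give

$$\mathbb E\ln Y\le\tfrac1r\ln\mathbb EY^r\le\tfrac1r\ln\big(H^{1-r}e^{r(r-1)b^2/2}\big)=-\tfrac12(b-v)^2 .$$

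Part 1 follows from (15) with $\delta$ arbitrarily small, from $v\sim u$, and from Theorem 4 with $m=M$.

For $\alpha=1$, part 2 follows from Theorems 2 and 3. Let $\alpha<1$, so that $u-v\sim\Lambda/u=K^{\alpha-1+o(1)}$. Choose $\tau<1$ such that $\zeta=(\tau^{-1}-\tau)^2/4$ is less than $\min\{1-\alpha,2\alpha\}$. We distinguish three ranges of $b$.

For $b\le\tau u$, the false policy gives $V(b)\ge(1-o(1))(u-v)/\tau$.

For $b\ge4u$, Theorem 4 and (15) give $V(b)\ge b/4\ge u$ once $M$ is large. This is much larger than $u-v$.

For the remaining range, note that $I$ is nondecreasing, because $Y$ has the law of an average of exponential Brownian martingales at time $b^2$. At $b=\tau u$, the Gaussian tail estimate gives

$$I(b)=\mathbb E[Y-1-\ln Y]\ge(1-\ln2)\,\mathbb P\Big(\max_i\xi_i\ge\frac{\ln2H}b+\frac b2\Big)=K^{-\zeta+o(1)}.$$

Hence $V(b)\ge K^{-\zeta+o(1)}-K^{-2\alpha+o(1)}$ uniformly on $[\tau u,4u]$, which is again much larger than $u-v$. ∎

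**Remark 3.** With a fixed malicious fraction, the mean-field approximation is thus correct for $\tau<1$, where the optimality of constant lying found in [1] extends even to online attackers. For $\tau>1$ it fails, and the damage jumps from order $\sqrt{N/\ln K}$ to order $\sqrt{N\ln K}$. The best learning rate lies just below this jump. The textbook tuning $\epsilon=\exp(-\sqrt{8\ln K/N})$ [6] corresponds to $\tau=2\sigma$, which is exactly critical when $\mu=\frac12$.

## VI. Conclusions and Future Directions

We found the asymptotic value of the game between a weighted-average learning system and a coalition of malicious experts, uniformly in the horizon and the size of the coalition. The attackers can raise the apparent error rate only until the luckiest honest expert becomes recognizable. For this reason, a larger pool with the same malicious fraction is safer. We also identified when the conventional MW rule is optimal and when its mean-field description is valid.

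Several questions remain. Our minimax constant is asymptotic in $K$, and we have not determined it for a fixed small pool. Algorithm 1 uses $\mu$ and $N$, and it would be useful to know whether (1) can be attained without them. Finally, correlation among the honest experts should move the value toward the quantile bound, and the form of this transition is open.

## References

[1] S. R. Etesami, N. Kiyavash, V. Leon, and H. V. Poor, "Optimal adversarial policies in the multiplicative learning system with a malicious expert," arXiv:2001.00543, 2020.

[2] A. Truong, S. R. Etesami, J. Etesami, and N. Kiyavash, "Optimal attack strategies against predictors: Learning from expert advice," *IEEE Trans. Inf. Forensics Security*, 2018.

[3] E. Bayraktar, H. V. Poor, and X. Zhang, "Malicious experts versus the multiplicative weights algorithm in online prediction," arXiv:2003.08457, 2020.

[4] E. Bayraktar, I. Ekren, and X. Zhang, "Prediction against a limited adversary," arXiv:2011.01217, 2020.

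[5] I. Amir, I. Attias, T. Koren, R. Livni, and Y. Mansour, "Prediction with corrupted expert advice," arXiv:2002.10286, 2020.

[6] N. Cesa-Bianchi and G. Lugosi, *Prediction, Learning, and Games*. Cambridge University Press, 2006.

[7] Y. Freund and R. E. Schapire, "A decision-theoretic generalization of on-line learning and an application to boosting," *J. Comput. Syst. Sci.*, 1997.

[8] K. Chaudhuri, Y. Freund, and D. Hsu, "A parameter-free hedging algorithm," in *Proc. NIPS*, 2009.

[9] J. Negrea, B. Bilodeau, N. Campolongo, F. Orabona, and D. M. Roy, "Minimax optimal quantile and semi-adversarial regret via root-logarithmic regularizers," in *Proc. NeurIPS*, 2021.

[10] B. Bilodeau, J. Negrea, and D. M. Roy, "Relaxing the i.i.d. assumption: Adaptively minimax optimal regret via root-entropic regularization," arXiv:2007.06552, 2020.

[11] A. Carpentier, S. Delattre, E. Roquain, and N. Verzelen, "Estimating minimum effect with outlier selection," arXiv:1809.08330, 2018.

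[12] Y. Luo and C. Gao, "Adaptive robust confidence intervals," arXiv:2410.22647, 2024.

[13] N. Gravin, Y. Peres, and B. Sivan, "Towards optimal algorithms for prediction with expert advice," in *Proc. SODA*, 2016.

[14] N. Gravin, Y. Peres, and B. Sivan, "Tight lower bounds for multiplicative weights algorithmic families," arXiv:1607.02834, 2016.

[15] R. J. Aumann and M. Maschler, *Repeated Games with Incomplete Information*. MIT Press, 1995.

[16] N. Cesa-Bianchi, Y. Mansour, and G. Stoltz, "Improved second-order bounds for prediction with expert advice," *Machine Learning*, 2007.

[17] B. Derrida, "Random-energy model: An exactly solvable model of disordered systems," *Phys. Rev. B*, 1981.

[18] A. Bovier, I. Kurkova, and M. Löwe, "Fluctuations of the free energy in the REM and the p-spin SK models," *Ann. Probab.*, 2002.

## Appendix A: Auxiliary Lemmas

**Lemma 5.** Let $z_1,\dots,z_N$ be i.i.d. $Ber(q)$, and let $T_k=\sum_{j\le k}(q-z_j)$. If $t>0$ and $t\ge\delta(q-s)$, then

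$$\mathbb P\Big(\max_{k\le N}T_k>N(q-s+t)\Big)\le H^{-1-\delta/2}e^{-Nt^2/2}.$$

*Proof.* Since $T_k\le Nq$, the event is empty unless $s>t$. In that case $Nd(s\|q)=\ln H$. Let $\varphi(x)=d(q-x\|q)$. Doob's inequality for $e^{rT_k}$, optimized over $r\ge0$, bounds the probability by $e^{-N\varphi(q-s+t)}$.

The function $\varphi$ is convex and increasing on $[0,q]$, with $\varphi(0)=0$, so it is superadditive. By convexity and (2),

$$\varphi(q-s+t)\ge\varphi\big((1+\tfrac\delta2)(q-s)\big)+\varphi(\tfrac t2)\ge(1+\tfrac\delta2)\frac{\ln H}N+\frac{t^2}2.\qquad∎$$

**Lemma 6.** For $\delta\in(0,1)$ there are $c>0$ and $H_0$, depending only on $\mu$ and $\delta$, such that the following hold for all $H\ge H_0$ and all $N$.

1. If $q_\eta\ge s_\delta$, then $\mathbb E\ln^+\big(e^{-H^{-c}}/\bar W\big)\le H^{-2}$, and hence $J(\eta)\le2H^{-c}$.
2. If $q_\eta<s_\delta$, then $J(\eta)\le Nd(s_\delta\|q_\eta)+2H^{-c}$.

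*Proof.* In part 1, we have $\eta\le(1-\delta)(q-s)/\sigma^2$. Thus $1-\eta\mu\ge\delta$ and $\beta\le\eta/\delta$. By (3),

$$N\beta^2\le\frac{\ln H}{2\delta^2\sigma^4}.$$

The variable $\ln W$ is a sum of $N$ independent terms, each with a range of length $\beta$. Under $P_{q_\eta}$ its mean is $Nd(q_\eta\|q)$, which is at most $(1-\delta)\ln H$ by convexity. Put $R=H^{1-\delta/2}$ and $c=\delta^4\sigma^4/2\le\delta/32$. Hoeffding's inequality gives

$$\mathbb E\big[W\mathbf 1_{\{W>R\}}\big]=P_{q_\eta}(W>R)\le H^{-2c}.$$

So the variables $W_i\mathbf 1_{\{W_i\le R\}}$ lie in $[0,R]$ and have mean at least $1-H^{-2c}$. The multiplicative Chernoff bound, with relative deviation $H^{-2c}$, gives for large $H$

$$\mathbb P\big(\bar W<e^{-H^{-c}}\big)\le\mathbb P\big(\bar W<(1-H^{-2c})^2\big)\le\exp\big(-\tfrac14H^{\delta/2-4c}\big)\le e^{-H^{\delta/4}}.$$

By concavity, $\ln^+(1/\bar W)\le\frac1H\sum_i|\ln W_i|$. The variance of $\ln W$ is at most $N\beta^2$, and

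$$|\mathbb E\ln W|\le N\big[d(q\|q_\eta)+d(q_\eta\|q)\big]=N(q-q_\eta)\beta=O(\ln H).$$

The Cauchy–Schwarz inequality now bounds the expectation in part 1 by $O(\ln H)\,e^{-H^{\delta/4}/2}$, which is at most $H^{-2}$ for large $H$.

For part 2, decrease $c$ and increase $H_0$ so that part 1 also holds with $\delta/2$ in place of $\delta$. This settles the range $q_\eta\ge s_{\delta/2}$. Let $X_1,\dots,X_H$ be independent $Bin(N,q)$ variables. By (8),

$$\chi(\beta):=Nd(s_\delta\|q_\eta)-J(\eta)=\mathbb E\ln\Big(\frac1H\sum_ie^{-\beta X_i}\Big)+Ns_\delta\beta+Nd(s_\delta\|q).$$

Thus $\chi$ is convex in $\beta$, while $q_\eta$ decreases as $\beta$ increases. Where $q_\eta=s_\delta$, we have $\chi=-J\le0$. Where $q_\eta=s_{\delta/2}$, inequalities (2) and (3) give

$$\chi\ge\tfrac12\delta^2N(q-s)^2-2H^{-c}\ge0$$

for large $H$. By convexity, $\chi\ge0$ for all larger $\beta$. ∎

Finally, we record the exact long-run loss in the two-expert model of [1]. It shows that the lower bound of [3, Proposition 4.1] is tight, whereas the upper bound obtained there is $1-\mu^2$.

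**Proposition 1.** For $K=2$, $H=1$ and a fixed $\epsilon$, the optimal online policy against MW has

$$D=N\sigma^2\,\frac{1-\epsilon}{2(1+\epsilon)}+O(1).$$

*Proof.* Let $j$ be the number of malicious errors minus the number of honest errors so far. The malicious relative weight is $\rho_j=1/(1+\epsilon^{-j})$. A lie has expected damage $\mu\rho_j$ and increases $j$ with probability $\mu$. The truth has expected damage $-q\rho_j$ and decreases $j$ with probability $q$.

Let $\Phi(j)=\sum_{i\ge j}(\mu\rho_i+q\rho_{i+1})\ge0$. The expected damage of a stage plus the expected change of $\Phi$ equals $\sigma^2(\rho_j-\rho_{j+1})$ for a lie, and $\sigma^2(\rho_{j-1}-\rho_j)$ for the truth. The largest of these differences is $\rho_0-\rho_1=\frac{1-\epsilon}{2(1+\epsilon)}$. Summing over the stages gives

$$D\le N\sigma^2(\rho_0-\rho_1)+\Phi(0).$$

The policy of [3], which lies at $j=0$ and tells the truth at $j=1$, attains the largest difference at every stage and keeps $\Phi$ bounded. ∎
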